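\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TC}{\mathrm{TC}}

\title{\bf Sharp Thresholds for the Distribution-Free Comparison of $K$ Error Distributions in Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compare $K$ populations after adjusting for covariates, one compares the error distributions of $K$ linear models. Lan, Feng, Li and Tsai (2026) proposed an asymptotic test for a fixed number of covariates, sub-Gaussian errors and response dimension $p=o(n/\log n)$. We determine how many covariates can be afforded when the designs and error distributions are arbitrary and the level must hold in finite samples. Let $d/n$ be the largest ratio of covariates to observations among the samples. Tests consistent against every alternative exist for all designs if and only if $d/n\to0$. In that regime we give an explicit test whose power guarantee does not involve $p$. Our main result concerns distributions whose characteristic functions, after any translation, differ in every neighborhood of the origin. Tests consistent against all such alternatives exist for all designs if and only if $\limsup d/n<1/2$. No moments are needed, and below the threshold the type II error is exponentially small. The proof rests on a rigidity theorem: adding a random vector from a subspace of dimension at most $(1/2-\delta)n$ cannot turn an iid sample from one of two such distributions into an iid sample from the other.
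\end{abstract}

\section{Introduction}

Many $K$-sample comparisons make sense only after covariates have been removed. Stock returns are compared after adjusting for market factors, and gene expression levels after adjusting for batch and subject effects. The objects of interest are then the error distributions of $K$ regression models, and the errors are never observed. Lan et al.\ (2026) addressed this problem by applying their maximum-of-differences test, which contrasts ``within'' and ``between'' connection probabilities, to least squares residuals. Their theory assumes a fixed number $d$ of covariates, regular designs, sub-Gaussian errors and $p\log n/n\to0$. Their application has $p=898$, $n=243$, and data of a kind known for heavy tails. It is natural to ask which of the restrictions belong to the method and which belong to the problem.

Three lines of earlier work are relevant. The first treats residuals as if they were errors (Mora, 2005; Pardo-Fern\'andez, 2007). It gives asymptotic tests in low dimensions. The residual empirical process can be biased unless $d^2/n\to0$ (Mammen, 1996), and the residual distribution need not be consistent when $d$ is proportional to $n$ (Bickel and Freedman, 1983).

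The second line corrects this distortion. Cumulants of low order can be estimated from residuals when enough moments exist (Anscombe, 1961; McCullagh and Pregibon, 1987). Deconvolution can be used for Gaussian and elliptical random designs (El Karoui and Purdom, 2018). For repeated measurements, identification follows from Kotlarski's (1967) lemma and its extensions (Evdokimov and White, 2012). Each of these methods needs moments or a special design.

The third line seeks exact validity under arbitrary errors. Moses (1963) did so for dispersion with unknown locations. Lei and Bickel (2021), Guan (2024) and Wen et al.\ (2025) allow general designs, but they test a regression coefficient. The last two papers require $n>2d$ because they project out both the design and a permuted copy of it.

In this article we require level $\alpha$ at every sample size, for every error distribution and in any dimension, and we place no regularity condition on the designs. The results are as follows.
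\begin{itemize}
\item[(I.)] Consistency against all alternatives is attainable for all designs if and only if $d/n\to0$. It is attained by profiling the within and between connection probabilities over the regression coefficients. The critical value and the power bound are free of $p$.
\item[(II.)] Exclude only those pairs of distributions whose characteristic functions coincide near the origin, up to translation. Consistency against all remaining alternatives is attainable for all designs if and only if $\limsup d/n<1/2$. This is the main result. It covers, for instance, Cauchy errors and designs with arbitrarily many leverage points.
\item[(III.)] Below the threshold $1/2$, the type II error decays exponentially. If $d/n\to1/2$ from below, however slowly, there are designs and a fixed alternative of this kind for which the power of every valid test has lower limit at most $\alpha$.
\end{itemize}

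Section 2 formulates the problem and treats $d=o(n)$. Section 3 treats $d$ proportional to $n$, and Section 4 lists open questions. The proofs are in the supplementary material.

\section{Methodology and theoretical results}

\subsection{Hypothesis Test}

For $k=1,\dots,K$ and $i=1,\dots,n_k$, we observe
\begin{equation}\label{model}
X_i^{(k)}=\beta^{(k)}W_i^{(k)}+\epsilon_i^{(k)}\in\R^p .
\end{equation}
The errors are independent, those of sample $k$ have distribution $F_k$, and the matrices $\beta^{(k)}$ are unrestricted. The covariates are fixed. Random covariates that are independent of the errors can be conditioned on.

Let $\U_k\subset\R^{n_k}$ be the column space of the $k$-th design, let $d_k=\dim\U_k$, and let $M_k$ be the orthogonal projection onto $\U_k^\perp$. Write $\U_k^p$ for the $n_k\times p$ matrices with columns in $\U_k$, and $u_i$ for the $i$-th row of a matrix $u$. Limits are taken along a sequence of problems with $K\ge2$ fixed and $n_{\min}=\min_kn_k\to\infty$. We use the following condition throughout.
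\begin{itemize}
\item[(C1)] Each $\U_k$ contains the vector of ones.
\end{itemize}
An intercept can always be added to a model. It absorbs the location of $F_k$, so the hypotheses are
\[
H_0:\ F_1,\dots,F_K\text{ are translates of one another}\qquad\text{versus}\qquad H_1:\ H_0\text{ fails}.
\]
Fix $\alpha\in(0,1)$. A test, possibly randomized, is \emph{valid} if it rejects with probability at most $\alpha$ for all $\beta^{(1)},\dots,\beta^{(K)}$ and all distributions satisfying $H_0$. The \emph{power} at $(F_1,\dots,F_K)$ is the infimum of the rejection probability over the coefficients.

Let $\varphi_F$ be the characteristic function of $F$. We call $F$ and $G$ \emph{locally equivalent} if, for some $x\in\R^p$,
\[
\varphi_F(t)=e^{\mathrm it^\top x}\varphi_G(t)\quad\text{for all $t$ in a neighborhood of }0,
\]
and \emph{locally distinct} otherwise. Let $\mathcal A_{\rm all}$ be the class of all alternatives. Let $\mathcal A_{\rm loc}$ consist of those in which some $F_k$ and $F_l$ are locally distinct.

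The class $\mathcal A_{\rm loc}$ is very large. Two distributions that are not translates are locally distinct in each of the following cases: one of them has a moment generating function near $0$; they differ in some finite central moment; or both characteristic functions are real analytic away from $0$. The last case includes the multivariate $t$, Cauchy and elliptical stable families.

A class $\mathcal A$ is \emph{testable} at a sequence of sizes and ranks $(n_k,d_k)$ if, for every sequence of designs with these sizes and ranks, there are valid tests whose power tends to one at every member of $\mathcal A$. The tests may depend on the designs but not on the alternative.

\subsection{Profiled Connection Test}

Fix $\tau>0$ and put $c(x)=(1+\|x\|^2/\tau^2)^{-1/2}$. This is the probability that two points at distance $\|x\|$ are connected, in the sense of Lan et al.\ (2026), when their threshold is replaced by a suitable random one. For $k,l=1,\dots,K$, define
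\[
\hat p_{kl}=\sup_{u\in\U_k^p,\ v\in\U_l^p}\ \frac1{n_kn_l}\sum_{i=1}^{n_k}\sum_{j=1}^{n_l}
c\big\{(X_i^{(k)}-u_i)-(X_j^{(l)}-v_j)\big\},
\qquad T_{kl}=\hat p_{kk}+\hat p_{ll}-2\hat p_{kl}.
\]
Thus $\hat p_{kl}$ is the largest connection frequency that any choice of coefficients can produce, and the law of $T_{kl}$ does not depend on the true coefficients. Set
\[
z_k=2\Big[\frac{2\{d_k\log(en_k/d_k)+\log2\}}{n_k}\Big]^{1/2}+\Big\{\frac{\log(K/\alpha)}{2n_k}\Big\}^{1/2}.
\]
The profiled connection test rejects $H_0$ if $T_{kl}>8(z_k+z_l)$ for some $k\ne l$.

To describe its power, write $\langle P,Q\rangle=\iint c(x-y)\,dP(x)\,dQ(y)$, and let $F^x$ be the translate of $F$ by $x$. Define
\[
\Delta_{kl}=\inf_{x\in\R^p}\langle F_k-F_l^x,\,F_k-F_l^x\rangle .
\]
This is the squared maximum mean discrepancy of Gretton et al.\ (2012), minimized over translations.

\begin{theorem}\label{t1}
Assume (C1). For all sample sizes, all $p$ and all $F_1,\dots,F_K$, with probability at least $1-\alpha$,
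\[
|T_{kl}-\Delta_{kl}|\le8(z_k+z_l)\quad\text{for all }k\ne l .
\]
Moreover, $\Delta_{kl}=0$ if and only if $F_k$ and $F_l$ are translates. Hence the test is valid, and its power is at least $1-\alpha$ whenever some $\Delta_{kl}$ exceeds $16(z_k+z_l)$.
\end{theorem}

No condition on $p$, on the tails or on the leverages appears in Theorem \ref{t1}. The bound tends to zero exactly when every $d_k/n_k$ does. The next result shows that this requirement cannot be weakened.

\begin{theorem}\label{t2}
Assume (C1) and fix any $p\ge1$. The class $\mathcal A_{\rm all}$ is testable if and only if $\max_kd_k/n_k\to0$.
\end{theorem}

\noindent\textbf{Remark 1:} The model has $d_kp$ coefficients in sample $k$, yet only $d_k$ enters the bound. The reason is that $c$ is an average of functions of one-dimensional projections, and each projection involves $d_k$ coefficients. Kim et al.\ (2020) used projection averaging for robust tests without covariates. The constants in $z_k$ are conservative, and the maximization defining $\hat p_{kl}$ is not concave.

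\section{Testing with proportionally many covariates}

The counterexample behind Theorem \ref{t2} consists of two locally equivalent distributions. Once such pairs are excluded, far more covariates can be allowed. Consider the following condition.
\begin{itemize}
\item[(C2)] $\limsup\max_kd_k/n_k<1/2$.
\end{itemize}

\begin{theorem}\label{t3}
Assume (C1) and fix any $p\ge1$. The class $\mathcal A_{\rm loc}$ is testable if and only if (C2) holds. More precisely:
\begin{itemize}
\item[(i)] Under (C2), every sequence of designs admits valid tests with the following property. For each member of $\mathcal A_{\rm loc}$ there is $c_0>0$ such that the power is eventually at least $1-\exp(-c_0n_{\min})$.
\item[(ii)] If (C2) fails, there are designs of the given ranks and a member of $\mathcal A_{\rm loc}$ at which the power of every sequence of valid tests has lower limit at most $\alpha$.
\end{itemize}
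\end{theorem}

It is easy to see why something must fail at $d_k=n_k/2$. With one intercept for each pair of observations, only differences of errors are seen, and these do not distinguish a distribution from its reflection. Part (ii) says more: no surplus $n_k-2d_k=o(n_k)$ is enough. A vanishing fraction of very large errors can erase the information that such a surplus carries.

Part (i) is the harder half. The fitted values cannot be estimated consistently, least squares residuals may diverge, and there may be no moments to compare. In addition, the level must be controlled over all distributions at once, including ones that change with the sample size and are tailored to the design.

The main tool is the following statement about a single sample. We drop the index $k$, write $\mathcal L(\cdot)$ for the law of a random element, and write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{t4}
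Fix $\delta>0$ and distributions $F,G$ on $\R^p$. Along a sequence $n\to\infty$, let $\U\subset\R^n$ be a subspace that contains the vector of ones and has dimension at most $(1/2-\delta)n$. Let $\epsilon,\epsilon'$ be random $n\times p$ matrices and $S$ a random set of rows, all on one probability space, such that
\[
\KL\{\mathcal L(\epsilon)\,\|\,F^{\otimes n}\}=o(n),\qquad
\KL\{\mathcal L(\epsilon')\,\|\,G^{\otimes n}\}=o(n),\qquad E|S|=o(n).
\]
Suppose that, almost surely, $\epsilon'-\epsilon$ agrees outside $S$ with a member of $\U^p$. Then $F$ and $G$ are locally equivalent.
\end{theorem}

\noindent\textbf{Remark 2:} The proof finds a repeated measurement model inside an arbitrary design. It first constructs disjoint sets of rows $A,B,C$ such that most rows of $C$ can be predicted with bounded error from $A$, and also from $B$, despite outliers. It then conditions on $o(n)$ bits of information. After this conditioning, the error of a typical row and its two prediction errors are nearly independent, for $\epsilon$ and $\epsilon'$ simultaneously. Kotlarski's argument completes the proof. The conditioning step adapts the pinning technique of Montanari (2008) and Raghavendra and Tan (2012); see also Austin (2020).

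\medskip
\noindent\textbf{Remark 3:} The tests in Theorem \ref{t3}(i) are obtained from Theorem \ref{t4} by minimax duality. The theorem therefore settles what is statistically possible, but it does not supply an efficient algorithm. Unlike the bound in Theorem \ref{t1}, its exponent $c_0$ is not claimed to be uniform in $p$.

\section{Concluding remarks}

For a distribution-free comparison of error distributions over arbitrary designs, the decisive quantity is the ratio of covariates to observations. The threshold is $0$ for unrestricted alternatives and $1/2$ for locally distinct ones. Neither statement needs a moment assumption.

Three questions remain open. The first is whether a test computable in polynomial time reaches the threshold $1/2$ without moments. The second is to identify the locally equivalent pairs that can still be distinguished, for all designs, at a given ratio in $(0,1/2)$. The third is to find the threshold for symmetric alternatives, to which our reflection example does not apply.

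\section*{Supplementary material}

Section S.1 contains four lemmas, and Section S.2 proves the theorems. Theorem \ref{t4} is proved before Theorem \ref{t3}, which uses it. When one sample is under discussion we drop the index $k$.

We write $H$ for Shannon entropy, $I$ for mutual information, $\TV$ for total variation distance, and $h(x)=-x\log x-(1-x)\log(1-x)$. The total correlation of finitely valued variables is
\[
\TC(Y_1;\dots;Y_r)=\sum_jH(Y_j)-H(Y_1,\dots,Y_r).
\]
It is the smallest divergence of their joint law from a product law, attained at the product of the marginals. It does not increase when each $Y_j$ is replaced by a function of itself.

\section*{Section S.1: Lemmas}

The first lemma collects three published results.

\begin{lemma}\label{known}
\begin{itemize}
\item[(a)] (Sauer, 1972; Wenocur and Dudley, 1981.) Let $a\in\R^n$, and let $b$ range over a subspace of dimension at most $r$. There are at most $\sum_{j\le r}\binom nj$ sets of the form $\{i:b_i>a_i\}$, and the same holds with $\ge$. This sum is at most $(en/r)^r$ for $1\le r\le n$, and at most $e^{nh(r/n)}$ for $r\le n/2$.
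\item[(b)] (Le Cam's theorem; see Kraft, 1955.) For families $\mathcal P,\mathcal Q$ dominated by one $\sigma$-finite measure,
\[
\inf_{0\le\psi\le1}\Big\{\sup_{P\in\mathcal P}E_P(1-\psi)+\sup_{Q\in\mathcal Q}E_Q\psi\Big\}=\sup\{1-\TV(P,Q)\},
\]
where the last supremum is over finite mixtures $P$ from $\mathcal P$ and $Q$ from $\mathcal Q$.
\item[(c)] (Strassen, 1965.) Two distributions on $\R^p$ at Prokhorov distance less than $\kappa$ have a coupling $(Y,Y^\circ)$ with $P(\|Y-Y^\circ\|>\kappa)\le\kappa$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{flat}
Let $Y,Y'$ be random vectors, and let $\Gamma$ be an independent centered Gaussian vector. Let $\Pi$ be the projection onto the orthogonal complement of the support of $\Gamma$. Then
\[
\limsup_{x\to\infty}\TV\{\mathcal L(Y+x\Gamma),\mathcal L(Y'+x\Gamma)\}\le\TV\{\mathcal L(\Pi Y),\mathcal L(\Pi Y')\}.
\]
Consequently, suppose that $F_k=G$ and $F_l=F$ for $l\ne k$. The power of a valid test is then at most $\alpha$ plus the total variation distance between the laws of $M_k\epsilon^{(k)}$ under $F$ and under $G$.
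\end{lemma}

\begin{proof}
Given $Y$, the laws of $Y+x\Gamma$ and $\Pi Y+x\Gamma$ differ by a fixed shift within the support of $\Gamma$. Their distance tends to zero as $x\to\infty$. Dominated convergence and the same argument for $Y'$ give the first claim. For the second, let the mean matrix of sample $k$ be $x\Gamma$, with $\Gamma$ standard Gaussian on $\U_k^p$, and let $x\to\infty$.
\end{proof}

\begin{lemma}\label{split}
Let $\U$ be as in Theorem \ref{t4}. For large $n$ there are disjoint sets of rows $A,B,C$, with $|C|\ge\delta n/4$, that have the following property. For every $\zeta>0$ there are $\eta\in(0,\zeta]$ and $\Lambda<\infty$ such that, for all large $n$, all $D\in\{A,B\}$, all $R\ge0$ and all $u\in\U^p$,
\begin{equation}\label{span}
\#\{i\in D:\|u_i\|>R\}\le\eta n\quad\Longrightarrow\quad\#\{i\in C:\|u_i\|>\Lambda R\}\le\zeta n .
\end{equation}
\end{lemma}

\begin{proof}
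It suffices to treat $p=1$ and $R=1$. The general case follows by considering columns separately, rescaling, and letting $R\downarrow0$.

{\sc Step I.} We use the exchange argument for subsets of maximal volume (see de Hoog and Mattheij, 2007). Let $d=\dim\U$ and $m=\lfloor\delta n/2\rfloor$. Take any set $N$ of at least $d+m$ rows. Represent the restriction of $\U$ to $N$ as $\{(w_i^\top\theta)_{i\in N}:\theta\in\R^{d'}\}$, where the $w_i$ span $\R^{d'}$ and $d'\le d$.

Choose $D_0\subset N$ of size $d+m$ to maximize the determinant of $\Sigma=\sum_{j\in D_0}w_jw_j^\top$, and put $\ell_{ij}=w_i^\top\Sigma^{-1}w_j$. Replacing $j\in D_0$ by $i\in N\setminus D_0$ multiplies the determinant by $(1+\ell_{ii})(1-\ell_{jj})+\ell_{ij}^2$, which is therefore at most one. Since $\sum_{j\in D_0}\ell_{jj}=d'$, summing over $j$ gives $(1+\ell_{ii})m\le n$. Hence, for $u\in\U$, $i\in N\setminus D_0$ and large $n$,
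\[
u_i=\sum_{j\in D_0}\ell_{ij}u_j,\qquad\sum_{j\in D_0}\ell_{ij}^2=\ell_{ii}\le3/\delta .
\]

Apply this to all rows to obtain $A_0$, and then to the rows outside $A_0$ to obtain $B_0$. The set $Q$ of remaining rows has at least $\delta n$ elements. Assign each row of $Q$ independently and uniformly to one of $A_1,B_1,C$. Put $A=A_0\cup A_1$ and $B=B_0\cup B_1$. We treat $A$; the argument for $B$ is the same.

{\sc Step II.} By Step I, $u_Q=Lu_{A_0}$ for all $u\in\U$, with a matrix $L$ satisfying $\|L\|_F^2\le3n/\delta$. Given $\zeta\in(0,1]$, choose $\eta\le\zeta/24$ with $3h(2\eta)\le\zeta/72$. The singular value decomposition gives $L=L_1+L_2$, where $L_1$ has rank at most $\eta n$ and $\|L_2\|_{\rm op}^2\le3/(\delta\eta)$.

Let $u$ satisfy the premise of \eqref{span}, and let $T=\{j\in A_0:|u_j|>1\}$. Write $u_{A_0}=u'+u''$, with $u'$ supported on $T$ and $u''$ off $T$. Then $u_Q=v+w$, where
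\[
v=Lu'+L_1u'',\qquad w=L_2u'',\qquad\|w\|^2\le3n/(\delta\eta).
\]
With $\Lambda_0=(3/\delta)^{1/2}/\eta$, at most $\eta n$ entries of $w$ exceed $\Lambda_0$ in absolute value. The set $J=\{i\in Q:|v_i|>\Lambda_0+1\}$ therefore satisfies
\begin{equation}\label{J}
|J\cap A_1|\le2\eta n,\qquad\#\{i\in Q:|u_i|>2\Lambda_0+1\}\le|J|+\eta n .
\end{equation}

The vector $v$ lies in a subspace of dimension at most $2\eta n$ that is determined by $T$. By Lemma \ref{known}(a), all possible sets $J$ belong to a family of size at most $e^{3nh(2\eta)}\le e^{\zeta n/72}$. This family does not depend on the random assignment. For a fixed $J$ with $|J|\ge\zeta n/2$, Hoeffding's inequality gives
\[
P(|J\cap A_1|\le2\eta n)\le P(|J\cap A_1|\le|J|/6)\le e^{-\zeta n/36}.
\]
Thus, except with probability $e^{-\zeta n/72}$, the first inequality in \eqref{J} forces $|J|<\zeta n/2$ for every $u$. The second then gives \eqref{span} with $\Lambda=2\Lambda_0+1$.

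The failure probabilities for $\zeta=1/l$, $l\le\sqrt n$, have a sum tending to zero, and $P(|C|\ge\delta n/4)\to1$. For large $n$, fix one assignment for which all these events hold for both $A$ and $B$.
\end{proof}

The last lemma is the local form of Kotlarski's (1967) lemma.

\begin{lemma}\label{kot}
Let $(x,y,z)$ and $(x',y',z')$ each consist of three independent random vectors in $\R^p$. If $(x-y,x-z)$ and $(x'-y',x'-z')$ have the same law, then $\mathcal L(x)$ and $\mathcal L(x')$ are locally equivalent.
\end{lemma}

\begin{proof}
We have $\varphi_x(s+t)\varphi_y(-s)\varphi_z(-t)=\varphi_{x'}(s+t)\varphi_{y'}(-s)\varphi_{z'}(-t)$, and no factor vanishes near the origin. Dividing by the cases $t=0$ and $s=0$ shows that $r=\varphi_x/\varphi_{x'}$ satisfies $r(s+t)=r(s)r(t)$ there. Its continuous logarithm is locally additive, hence linear. It is purely imaginary because $r(-t)=\overline{r(t)}$.
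\end{proof}

\section*{Section S.2: Proof of Theorems}

\subsection*{S.2.1 Proof of Theorem \ref{t1}}

{\sc Step I.} Consider one sample. For $g\in\R^p$, put
\[
Z(g)=\sup_{b\in\U}\Big|\frac1n\sum_{i=1}^n\big\{\mathbf 1(g^\top\epsilon_i\le b_i)-P(g^\top\epsilon_i\le b_i)\big\}\Big| .
\]
By (C1) and right continuity, the supremum can be taken over a countable dense set. Symmetrization, the maximal inequality for finitely many Rademacher sums (see Boucheron et al., 2013) and Lemma \ref{known}(a) give
\[
EZ(g)\le2\big[2\log\{2(en/d)^d\}/n\big]^{1/2}.
\]
Let $\bar Z$ be the average of $Z(g)$ over $g\sim N(0,I_p)$. Changing one error changes $\bar Z$ by at most $1/n$. By the bounded differences inequality, with probability at least $1-\alpha$ we have $\bar Z_k\le z_k$ for all $K$ samples.

Now $c(x)$ is the average of $\exp\{-(g^\top x)^2/(2\tau^2)\}$ over the same $g$. The function $t\mapsto\exp\{-t^2/(2\tau^2)\}$ is a mixture of indicators of intervals $(-a,a]$. Using (C1) again, we obtain
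\begin{equation}\label{unif}
\sup_{u\in\U^p,\ y\in\R^p}\Big|\frac1n\sum_{i=1}^n\big\{c(\epsilon_i-u_i-y)-Ec(\epsilon_i-u_i-y)\big\}\Big|\le2\bar Z .
\end{equation}

{\sc Step II.} Let $\hat P_{k,u}$ be the empirical distribution of the $\epsilon_i^{(k)}-u_i$, and let $P_{k,u}$ be its expectation. Then $\hat p_{kl}=\sup_{u,v}\langle\hat P_{k,u},\hat P_{l,v}\rangle$. Each $P_{k,u}$ is a mixture of translates of $F_k$, and every single translate occurs. Hence
\[
\sup_{u,v}\langle P_{k,u},P_{l,v}\rangle=\sup_x\langle F_k,F_l^x\rangle=:p_{kl}.
\]
Replacing one argument at a time and using \eqref{unif} gives $|\hat p_{kl}-p_{kl}|\le2(\bar Z_k+\bar Z_l)$, also when $k=l$.

The function $c$ is the characteristic function of $sg/\tau$, where $s\sim N(0,1)$ is independent of $g$. The law $\nu$ of this vector has full support, and $\langle P,Q\rangle=\int\varphi_P\overline{\varphi_Q}\,d\nu$. The Cauchy--Schwarz inequality gives $p_{kk}=\langle F_k,F_k\rangle$. Therefore $\Delta_{kl}=p_{kk}+p_{ll}-2p_{kl}$, and the stated bound follows.

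Finally, $x\mapsto\langle F_k,F_l^x\rangle$ is positive, continuous and vanishes at infinity. The infimum defining $\Delta_{kl}$ is thus attained. Since $\nu$ has full support, it is zero exactly when $F_k=F_l^x$ for some $x$. \qed

\subsection*{S.2.2 Proof of Theorem \ref{t2}}

If $\max_kd_k/n_k\to0$, the preceding proof shows that $T_{kl}\to\Delta_{kl}$ in probability, while the critical values tend to zero. This proves sufficiency.

Otherwise there are a sample $k$ and an integer $r$ such that $n\le rd$ along a subsequence. Divide its rows into $d$ nonempty blocks of size at most $r$, and let $\U$ consist of the vectors that are constant on blocks. We use characteristic functions with gaps in their support, a device familiar from the study of higher order correlations (see Jaming and Kolountzakis, 2003). It suffices to take $p=1$, since further coordinates can be set to zero.

Put $\omega=r+2$. Let $F_\pm$ have the densities $(1\pm\cos\omega x)(1-\cos x)/(\pi x^2)$, so that
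\[
\varphi_\pm(t)=\sum_{j=-1}^{1}(\pm1/2)^{|j|}\,(1-|t+j\omega|)_+ .
\]
These functions agree near $0$ and differ at $\omega$. Hence $F_+$ and $F_-$ are not translates.

A vector $t\in\U^\perp$ sums to zero over each block. Expand $\prod_i\varphi_\pm(t_i)$ over one block. A nonzero term has $|t_i+j_i\omega|<1$ for all $i$, so $|\sum_ij_i|\,\omega<r$ and $\sum_ij_i=0$. The number of nonzero $j_i$ is then even, and the term is the same for both signs. Thus $M\epsilon$ has the same law under $F_+$ and $F_-$. By Lemma \ref{flat}, the power is at most $\alpha$ along the subsequence. \qed

\subsection*{S.2.3 Proof of Theorem \ref{t4}}

Take $A,B,C$ from Lemma \ref{split}.

{\sc Step I.} We construct two robust predictors. Choose a continuous, nondecreasing and unbounded function $\rho\ge0$ with $\int e^{\rho(\|x\|)}\,d(F+G)(x)<\infty$. The variational inequality for the divergence gives
\begin{equation}\label{rho}
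E\sum_{i=1}^n\rho(\|\epsilon_i\|)\le\KL\{\mathcal L(\epsilon)\,\|\,F^{\otimes n}\}+n\log\int e^{\rho(\|x\|)}\,dF(x)=O(n),
\end{equation}
and likewise for $\epsilon'$.

Fix $D\in\{A,B\}$, a value of $S$, and an enumerated countable dense subset of $\U^p$. For a matrix $y$ with rows indexed by $D\setminus S$, let $y^\circ$ be its least squares residual with respect to the restriction of $\U$. Choose a linear map $\Phi$ into $\U^p$ such that $y=y^\circ+\Phi y$ on $D\setminus S$. Let $\hat u(y^\circ)$ be the first member of the dense subset that brings $\sum_{i\in D\setminus S}\rho(\|y_i^\circ-u_i\|)$ within one of its infimum over $u\in\U^p$. The measurable map $\Psi(y)=\Phi y+\hat u(y^\circ)$ takes values in $\U^p$ and has two properties:
\begin{itemize}
\item[(a)] $\sum_{i\in D\setminus S}\rho(\|y_i-\Psi(y)_i\|)\le1+\sum_{i\in D\setminus S}\rho(\|y_i\|)$;
\item[(b)] on $D\setminus S$, the matrix $y-\Psi(y)$ is unchanged when a member of $\U^p$ is added to $y$.
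\end{itemize}
Define $\xi^D=\Psi(\epsilon_{D\setminus S})$ and $\xi'^D=\Psi(\epsilon'_{D\setminus S})$. For $i\in C$, put
\[
\Xi_i=(\epsilon_i,\ \xi_i^A,\ \xi_i^B,\ \epsilon'_i,\ \xi_i'^A,\ \xi_i'^B)\in\R^{6p}.
\]

By (a), whenever $\rho(R)>0$,
\[
\#\{i\in D:\|\xi_i^D\|>2R\}\le|S|+\Big\{1+2\sum_{i=1}^n\rho(\|\epsilon_i\|)\Big\}\Big/\rho(R).
\]
Given $\zeta>0$, take $\eta$ and $\Lambda$ from Lemma \ref{split}. By \eqref{rho}, for a large fixed $R$ the right side is at most $\eta n$ with probability at least $1-\zeta-o(1)$. On that event, $\|\xi_i^D\|\le2\Lambda R$ for all but $\zeta n$ rows of $C$. The same holds for $\xi'^D$. Together with \eqref{rho}, this shows that the laws of $\Xi_i$ form a tight sequence when $i$ is drawn uniformly from $C$, independently of everything else.

Let $u\in\U^p$ agree with $\epsilon'-\epsilon$ outside $S$. By (b), the matrix $\xi'^D-\xi^D-u\in\U^p$ vanishes on $D\setminus S$. By \eqref{span} with $R=0$, it vanishes on all but $o_P(n)$ rows of $C$. For a uniform $i\in C$ we therefore have, with probability tending to one,
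\begin{equation}\label{same}
(\epsilon_i-\xi_i^A,\ \epsilon_i-\xi_i^B)=(\epsilon'_i-\xi_i'^A,\ \epsilon'_i-\xi_i'^B).
\end{equation}

{\sc Step II.} We find a conditioning under which each half of $\Xi_i$ has nearly independent components. Subadditivity and concavity give $H(S)\le nh(E|S|/n)=o(n)$. Let $\omega=o(n)$ be a positive integer that is at least the sum of $H(S)$ and the two divergences in the theorem. Choose integers $b\to\infty$ so slowly that $\omega b^b<|C|$.

Choose finitely valued maps $q_n:\R^p\to\R^p$ that converge to the identity uniformly on bounded sets. Apply $q_n$ to each of the six components of $\Xi_i$, and let $a$ be the number of possible outcomes. We refine $q_n$ so slowly that $\log a=o(b)$.

Let $\pi=(i_1,i_2,\dots)$ be an independent uniform ordering of $C$, and let $V_l$ be the quantized value of $\Xi_{i_l}$. Put
\[
f(j)=H(V_{j+1}\mid\pi,S,V_1,\dots,V_j).
\]
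By symmetry, $V_{j+1}$ can be replaced here by any $V_l$ with $l>j$. Hence $f$ is nonincreasing, with values in $[0,\log a]$. Some nonrandom $j\in\{\omega,\omega b,\dots,\omega b^{b-1}\}$ thus satisfies $f(j)-f(bj)\le(\log a)/b$. Set
\[
\Theta=(\pi,S,V_1,\dots,V_j),\qquad\mathcal B=\{j+1,\dots,bj\},\qquad m=|\mathcal B|=(b-1)j .
\]
The chain rule gives
\begin{equation}\label{tc}
\sum_{l\in\mathcal B}H(V_l\mid\Theta)-H(V_{\mathcal B}\mid\Theta)=mf(j)-\sum_{l=j}^{bj-1}f(l)\le\frac{m\log a}{b}.
\end{equation}
Since $\pi$ is independent of $\epsilon$, we have $I(\epsilon;\Theta)\le H(S)+j\log a$. Therefore
\begin{equation}\label{kl}
E\,\KL\{\mathcal L(\epsilon\mid\Theta)\,\|\,F^{\otimes n}\}
=\KL\{\mathcal L(\epsilon)\,\|\,F^{\otimes n}\}+I(\epsilon;\Theta)\le\omega+j\log a=o(m).
\end{equation}

Let $x_l,y_l,z_l$ be the first three components of $V_l$. Given $\Theta$, both $\pi$ and $S$ are fixed. Then $x_{\mathcal B}$, $y_{\mathcal B}$ and $z_{\mathcal B}$ are fixed functions of $\epsilon_C$, $\epsilon_A$ and $\epsilon_B$, respectively. Under $F^{\otimes n}$ these functions would be independent. Data processing and \eqref{kl} therefore give $\TC(x_{\mathcal B};y_{\mathcal B};z_{\mathcal B}\mid\Theta)=o(m)$.

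The upper bound in \eqref{tc} remains true when $V$ is replaced by $x$, $y$ or $z$ on the left side. Also, $\sum_{l\in\mathcal B}H(x_l,y_l,z_l\mid\Theta)\ge H(x_{\mathcal B},y_{\mathcal B},z_{\mathcal B}\mid\Theta)$. It follows that
\[
\sum_{l\in\mathcal B}\TC(x_l;y_l;z_l\mid\Theta)\le\TC(x_{\mathcal B};y_{\mathcal B};z_{\mathcal B}\mid\Theta)+\frac{3m\log a}{b}=o(m).
\]
Divergence from a product law is superadditive over coordinates, so \eqref{kl} also gives
\[
\sum_{l\in\mathcal B}E\,\KL\{\mathcal L(\epsilon_{i_l}\mid\Theta)\,\|\,F\}=o(m).
\]
In each of the last two sums the terms are equal by symmetry. Taking $l=j+1$, we obtain
\begin{equation}\label{indep}
\TC(x_l;y_l;z_l\mid\Theta)\to0,\qquad E\,\KL\{\mathcal L(\epsilon_{i_l}\mid\Theta)\,\|\,F\}\to0 .
\end{equation}
The same argument, with the same $\Theta$, gives \eqref{indep} for the primed components and $G$.

{\sc Step III.} The index $i_l$ is uniform on $C$ and independent of $(\epsilon,\epsilon',S)$. By the tightness in Step I, there is a function $w\ge0$, tending to infinity at infinity, such that $Ew(\Xi_{i_l})$ is bounded. By Markov's inequality, we can choose values $\theta_n$ of $\Theta$ for which all of the following hold conditionally on $\Theta=\theta_n$. The mean of $w(\Xi_{i_l})$ stays bounded. The probability of \eqref{same} tends to one. The quantities in \eqref{indep}, and their primed versions, tend to zero.

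These conditional laws of $\Xi_{i_l}$ are tight. Let $(x,y,z,x',y',z')$ have a subsequential limit law. The quantized vectors have the same limit. By Pinsker's inequality, $x,y,z$ are independent with $x\sim F$, and $x',y',z'$ are independent with $x'\sim G$. Since \eqref{same} defines a closed set, $(x-y,x-z)=(x'-y',x'-z')$ almost surely. Lemma \ref{kot} completes the proof. \qed

\subsection*{S.2.4 Proof of Theorem \ref{t3}(i)}

Choose $\delta>0$ such that $d_k\le(1/2-\delta)n_k$ for all $k$, apart from finitely many initial problems, in which we never reject. Add an independent $\gamma=N(0,I_p)$ vector to every response. This randomization can be averaged out at the end. All tests below are functions of the resulting least squares residuals. Their laws do not depend on the coefficients or on translations of the $F_k$. Neighborhoods refer to weak convergence, which the Prokhorov distance metrizes. Steps I and II concern one sample.

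{\sc Step I.} Let $F$ and $G$ be locally distinct. We show that some neighborhoods of $F$ and $G$ can be tested against each other with uniformly exponentially small errors.

Let $r(\kappa)$ be the minimax sum of errors in Lemma \ref{known}(b) for the residual laws arising from the open Prokhorov balls of radius $\kappa$ around $F$ and $G$. The added noise gives these laws Lebesgue densities on $(\U^\perp)^p$, so that lemma applies. We claim that, for some $\kappa>0$, eventually $r(\kappa)\le e^{-\kappa^3n}$.

Suppose not. Then there are a subsequence and radii $\kappa\to0$ with $\kappa^2n\to\infty$ and $r(\kappa)>e^{-\kappa^3n}$. By Lemma \ref{known}(b), there are finite mixtures $P,P'$ of residual laws from the two balls such that $P\wedge P'$ has mass at least $e^{-\kappa^3n}$.

Realize $P$ as follows. Draw a distribution from the mixture. Given it, use Lemma \ref{known}(c) to draw iid pairs $(Y_i,Y_i^\circ)$, where $Y_i$ has the drawn distribution, $Y_i^\circ\sim F$, and $P(\|Y_i-Y_i^\circ\|>\kappa)\le\kappa$. With independent $Z_i\sim\gamma$, the residual $M(Y+Z)$ has law $P$. Put
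\[
S_1=\{i:\|Y_i-Y_i^\circ\|>\kappa\},\qquad
\epsilon_i=\begin{cases}Y_i+Z_i,&i\notin S_1,\\ Y_i^\circ+Z_i,&i\in S_1.\end{cases}
\]
Hoeffding's inequality gives $P(|S_1|>2\kappa n)\le e^{-2\kappa^2n}$. Given $(Y,Y^\circ)$, the matrices $\epsilon$ and $Y^\circ+Z$ are Gaussian with identity covariance, and their means are at squared distance at most $\kappa^2n$. The unconditional law of $Y^\circ+Z$ is $P_0=(F*\gamma)^{\otimes n}$. Data processing for the $\chi^2$ divergence yields
\[
\int\{d\mathcal L(\epsilon)/dP_0\}^2\,dP_0\le e^{\kappa^2n}.
\]
Construct a second system, with $\epsilon'$ and $S_2$, from $P'$ and $G$ in the same way.

Now draw one residual matrix from the normalized measure $P\wedge P'$. Draw each of the two systems from its conditional law given that residual. The new law of each system has density at most $e^{\kappa^3n}$ with respect to its old law. Under the new law, Jensen's inequality gives
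\[
\KL\{\mathcal L(\epsilon)\,\|\,P_0\}\le\log\int\{d\mathcal L(\epsilon)/dP_0\}^2\,dP_0\le(2\kappa^3+\kappa^2)n=o(n).
\]
Moreover, $E|S_1|\le2\kappa n+ne^{(\kappa^3-2\kappa^2)n}=o(n)$. The same bounds hold for the second system.

The two residuals are equal, so $\epsilon'-\epsilon$ agrees with a member of $\U^p$ outside $S_1\cup S_2$. By Theorem \ref{t4}, $F*\gamma$ and $G*\gamma$ are locally equivalent. Dividing by $\varphi_\gamma$ shows that $F$ and $G$ are too. This contradiction proves the claim.

{\sc Step II.} We next exclude null distributions that are too spread out. Fix $F$ and $\lambda\in(0,1/2)$. We construct a radius $R'$ and an event $\mathcal T$ with two properties. First, $P(\mathcal T^c)$ is exponentially small, uniformly on a neighborhood of $F$. Second, $P(\mathcal T)$ is exponentially small, uniformly over all $G$ that give mass less than $1-\lambda$ to every closed ball of radius $R'$.

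Apply Lemma \ref{split} with $\zeta=\lambda\delta/16$. Choose $R$ with $(F*\gamma)(\|x\|<R)>1-\eta/4$. This inequality persists on a neighborhood of $F$. Denote the noisy responses by $\tilde X_i$, and put
\[
\mathcal T=\{\text{some }u\in\U^p\text{ has }\|\tilde X_i-u_i\|<R\text{ for all but at most }\eta n/2\text{ rows}\}.
\]
This event depends only on the residuals. The first property follows from Hoeffding's inequality, taking $u$ to be the true mean matrix.

For the second, let $\hat u$ be the first member of a countable dense subset of $\U^p$ with $\|\tilde X_i-\hat u_i\|<R$ for all but at most $\eta n/2$ rows of $A$. Set $\hat u=0$ if there is none. On $\mathcal T$ such a member exists, and $\|u_i-\hat u_i\|\le2R$ for all but $\eta n$ rows of $A$. Put $R'=(1+2\Lambda)R$. By \eqref{span}, on $\mathcal T$,
\[
\#\{i\in C:\|\tilde X_i-\hat u_i\|>R'\}\le2\zeta n\le\lambda|C|/2 .
\]
But $\hat u$ depends only on the rows in $A$. Given these rows, the events being counted are independent, and each has probability at least $\lambda$ under $G$. Hence $P(\mathcal T)\le e^{-\lambda^2|C|/2}$.

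{\sc Step III.} Fix a member of $\mathcal A_{\rm loc}$, with $F_k$ and $F_l$ locally distinct. We separate a neighborhood of it from the whole null hypothesis.

Apply Step II to sample $k$ and $F_k$ with $\lambda_j=1/(j+2)$, $j\ge1$. This gives events $\mathcal T_j$ and radii $R'_j$. Define the closed sets
\[
\mathcal K_J=\{G:\ G(\|x\|\le R'_1+2R'_j)\ge1-\lambda_j\text{ for all }j\le J\}.
\]
Their intersection $\mathcal K$ is compact by Prokhorov's theorem. Local equivalence is transitive, so each $G\in\mathcal K$ is locally distinct from $F_k$ or from $F_l$. Step I, applied to the corresponding sample, gives an open neighborhood of $G$ and a test. This test rejects with exponentially small probability on that neighborhood, and with probability exponentially close to one near $F_k$ or $F_l$, respectively.

Finitely many of these neighborhoods cover $\mathcal K$. Let $\mathcal O$ be their union and $\chi_1,\dots,\chi_s$ their tests. Then $\mathcal K_J\subset\mathcal O$ for some $J$. Otherwise a sequence $G_J\in\mathcal K_J\setminus\mathcal O$ would be tight and would have a limit point in $\mathcal K\setminus\mathcal O$. Define
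\[
\psi=\chi_1\cdots\chi_s\,\mathbf 1(\mathcal T_1\cap\dots\cap\mathcal T_J).
\]
On a neighborhood of the alternative, $E(1-\psi)$ is exponentially small in $n_{\min}$.

Now suppose that all $K$ error distributions are translates of some $G$. If, for some $j\le J$, no closed ball of radius $R'_j$ has $G$-mass at least $1-\lambda_j$, then Step II applies to $E\psi\le P(\mathcal T_j)$. Otherwise such a ball exists for each $j\le J$. Each of them meets the first, because all have mass above $1/2$. A translate of $G$ then lies in $\mathcal K_J\subset\mathcal O$, and some $E\chi_i$ is exponentially small. Thus $E\psi$ is exponentially small in $n_{\min}$, uniformly over $H_0$.

{\sc Step IV.} The class $\mathcal A_{\rm loc}$ is a separable metric space. Hence countably many of the neighborhoods from Step III cover it. Let $\psi_1,\psi_2,\dots$ be their tests. For the designs at hand, let $s_j=\sup_{H_0}E\psi_j$, and define
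\[
\psi^*=\sup\{\psi_j:\ s_j\le2^{-j}\alpha\},
\]
where the supremum of the empty set is zero. Under $H_0$ we have $E\psi^*\le\sum_j2^{-j}\alpha=\alpha$ at every sample size. Each member of $\mathcal A_{\rm loc}$ lies in the neighborhood of some $\psi_j$. Since $s_j\to0$, eventually $\psi^*\ge\psi_j$, which gives the exponential bound on the type II error. \qed

\subsection*{S.2.5 Proof of Theorem \ref{t3}(ii)}

It again suffices to take $p=1$. Choose a sample $k$ and a subsequence along which $d/n$ has a limit of at least $1/2$. Then $s=\max(\lceil n/2\rceil-d,0)=o(n)$.

{\sc Step I.} We construct the design. Form $q=\lfloor n/2\rfloor$ disjoint pairs of rows. Let $\U_0$ be the space of vectors that are constant on each pair; its dimension is $\lceil n/2\rceil$. If $s=0$, take any $\U\supset\U_0$ of dimension $d$.

If $s>0$, take an $s\times q$ matrix $N$ whose rows sum to zero and in which any $s$ columns are linearly independent. Such a matrix exists once $s<q$, because each of these minors is a nonzero polynomial on the space of matrices with zero row sums. Let $\U$ consist of the $u\in\U_0$ whose $q$ pair values are annihilated by $N$. This space has dimension $d$ and satisfies (C1).

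Suppose that a set $T$ of rows contains $s$ complete pairs. Any member of $\U_0$ can be moved into $\U$ by changing its values on these pairs. Hence $\U+\R^T\supset\U_0$, where $\R^T$ denotes the vectors supported on $T$. The projection of $\epsilon$ onto $(\U+\R^T)^\perp$ is then a function of the differences within the pairs that avoid $T$.

{\sc Step II.} Write $F^-$ for the reflection of $F$. Fix a distribution $F_0$ and $w\in(0,1)$, and put $F=(1-w)F_0+wN(0,x^2)$. Let $T$ be the set of rows drawn from the normal component. It has the same law under $F$ and $F^-$. The number of complete pairs in $T$ is binomial with parameters $q$ and $w^2$, so it is at least $s$ with probability tending to one.

Condition on such a $T$. Then $M\epsilon=MY+xM\Gamma$, where $\Gamma$ is standard Gaussian on $\R^T$, and $Y$ is zero on $T$ with iid entries from $F_0$ or $F_0^-$ elsewhere. The support of $M\Gamma$ is $M\R^T$, and its orthogonal complement within $\U^\perp$ is $(\U+\R^T)^\perp$. Differences within pairs have the same joint law under $F_0$ and $F_0^-$. By Step I and Lemma \ref{flat}, the distance between the two conditional laws of $M\epsilon$ tends to zero as $x\to\infty$.

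There are finitely many sets $T$ for each $n$. Thus the total variation distance between the residual laws under $F$ and $F^-$ can be made arbitrarily small by choosing first $n$ and then $x$ large.

{\sc Step III.} We iterate to obtain one fixed alternative. Let $F^{(0)}$ put mass $2/3$ at $-1$ and $1/3$ at $2$, and set $n^{(0)}=1$. For $m\ge1$, put
\[
w_m=2^{-m}/n^{(m-1)},\qquad F^{(m)}=(1-w_m)F^{(m-1)}+w_mN(0,x_m^2).
\]
By Step II, we can choose $n^{(m)}>n^{(m-1)}$ in the subsequence, and then $x_m$, so that the residual laws under $F^{(m)}$ and its reflection are within $2^{-m}$ at size $n^{(m)}$.

The $F^{(m)}$ converge in total variation to some $F$, and
\[
n^{(m)}\,\TV(F,F^{(m)})\le n^{(m)}\sum_{l>m}w_l\le2^{-m}.
\]
Hence the residual laws under $F$ and $F^-$ are within $3\cdot2^{-m}$ at size $n^{(m)}$.

The distribution $F$ is a mixture of $F^{(0)}$, with weight $\bar w=\prod_m(1-w_m)>0$, and a symmetric distribution. Therefore $\operatorname{Im}\varphi_F(t)=-\bar wt^3/3+O(t^5)$. The argument of $\varphi_F/\varphi_{F^-}$ is asymptotic to $-2\bar wt^3/3$, so it is not linear on any neighborhood of $0$. Thus $F$ and $F^-$ are locally distinct.

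Give sample $k$ the distribution $F^-$ and every other sample the distribution $F$. This alternative belongs to $\mathcal A_{\rm loc}$. By Lemma \ref{flat}, every valid test has power at most $\alpha+3\cdot2^{-m}$ at size $n^{(m)}$. \qed

\section*{References}
\begin{description}\itemsep0pt
\item Anscombe, F. J. (1961), ``Examination of residuals,'' \textit{Proceedings of the Fourth Berkeley Symposium}, 1, 1--36.
\item Austin, T. (2020), ``Multi-variate correlation and mixtures of product measures,'' \textit{Kybernetika}, 56, 459--499.
\item Bickel, P. J. and Freedman, D. A. (1983), ``Bootstrapping regression models with many parameters,'' in \textit{A Festschrift for Erich L. Lehmann}, Wadsworth, 28--48.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013), \textit{Concentration Inequalities}, Oxford University Press.
\item de Hoog, F. R. and Mattheij, R. M. M. (2007), ``Subset selection for matrices,'' \textit{Linear Algebra and its Applications}, 422, 349--359.
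\item El Karoui, N. and Purdom, E. (2018), ``Can we trust the bootstrap in high-dimensions? The case of linear models,'' \textit{Journal of Machine Learning Research}, 19(5), 1--66.
\item Evdokimov, K. and White, H. (2012), ``Some extensions of a lemma of Kotlarski,'' \textit{Econometric Theory}, 28, 925--932.
\item Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012), ``A kernel two-sample test,'' \textit{Journal of Machine Learning Research}, 13, 723--773.
\item Guan, L. (2024), ``A conformal test of linear models via permutation-augmented regressions,'' \textit{Annals of Statistics}, 52, 2059--2080.
\item Jaming, P. and Kolountzakis, M. N. (2003), ``Reconstruction of functions from their triple correlations,'' \textit{New York Journal of Mathematics}, 9, 149--164.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2020), ``Robust multivariate nonparametric tests via projection averaging,'' \textit{Annals of Statistics}, 48, 3417--3441.
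\item Kotlarski, I. (1967), ``On characterizing the gamma and the normal distribution,'' \textit{Pacific Journal of Mathematics}, 20, 69--76.
\item Kraft, C. (1955), ``Some conditions for consistency and uniform consistency of statistical procedures,'' \textit{University of California Publications in Statistics}, 2, 125--142.
\item Lan, W., Feng, L., Li, R. and Tsai, C.-L. (2026), ``Maximum-of-differences test for comparing multivariate K-sample distributions,'' arXiv:2604.09376.
\item Lei, L. and Bickel, P. J. (2021), ``An assumption-free exact test for fixed-design linear models with exchangeable errors,'' \textit{Biometrika}, 108, 397--412.
\item Mammen, E. (1996), ``Empirical process of residuals for high-dimensional linear models,'' \textit{Annals of Statistics}, 24, 307--335.
\item McCullagh, P. and Pregibon, D. (1987), ``$k$-statistics and dispersion effects in regression,'' \textit{Annals of Statistics}, 15, 202--219.
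\item Montanari, A. (2008), ``Estimating random variables from random sparse observations,'' \textit{European Transactions on Telecommunications}, 19, 385--403.
\item Mora, J. (2005), ``Comparing distribution functions of errors in linear models: A nonparametric approach,'' \textit{Statistics \& Probability Letters}, 73, 425--432.
\item Moses, L. E. (1963), ``Rank tests of dispersion,'' \textit{Annals of Mathematical Statistics}, 34, 973--983.
\item Pardo-Fern\'andez, J. C. (2007), ``Comparison of error distributions in nonparametric regression,'' \textit{Statistics \& Probability Letters}, 77, 350--356.
\item Raghavendra, P. and Tan, N. (2012), ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' \textit{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms}, 373--387.
\item Sauer, N. (1972), ``On the density of families of sets,'' \textit{Journal of Combinatorial Theory, Series A}, 13, 145--147.
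\item Strassen, V. (1965), ``The existence of probability measures with given marginals,'' \textit{Annals of Mathematical Statistics}, 36, 423--439.
\item Wen, K., Wang, T. and Wang, Y. (2025), ``Residual permutation test for regression coefficient testing,'' \textit{Annals of Statistics}, 53, 724--748.
\item Wenocur, R. S. and Dudley, R. M. (1981), ``Some special Vapnik--Chervonenkis classes,'' \textit{Discrete Mathematics}, 33, 313--318.
\end{description}

\end{document}
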